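\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{condS}{\it Condition S}
\newtheorem*{condP}{\it Condition P}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\cov}{\mathsf{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ftrue}{{f^\star}}
\newcommand{\fbest}{{f^\circ}}

\begin{document}

\title{On an elementary proof of the convergence rate theorem for posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic theorem of Bayesian nonparametrics gives the Hellinger convergence rate of the posterior under a prior mass condition and either a sieve or a prior summability condition. We prove it by dividing all likelihood ratios by one explicit random variable and taking expectations. The proof rests on Markov's inequality, Fubini's theorem, and the non-negativity of a square. It uses no tests, convex sets, or predictive densities. The argument extends to mis-specified iid models, independent non-iid models and, under a minorization condition, Markov processes.
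\end{abstract}

\section{Introduction}
\label{S:intro}

A prior on an infinite-dimensional model is commonly judged by how fast its posterior gathers around the distribution that generated the data. Consistency was studied by \citet{schwartz} and \citet{bsw}, and general rate theorems are due to \citet{ggv}, \citet{sw}, and \citet{wlp}. Later work covers mis-specified models \citep{kv} and non-iid data \citep{gva}. \citet{mh} treat these settings together by means of predictive densities. Their main result, Theorem~1, states that a prior with enough mass near the truth has Hellinger rate $\eps_n$ under either a sieve condition or a summability condition.

This paper gives a simpler proof of that theorem, with the same hypotheses and conclusion. The difficulty is to show that the likelihood ratio $R_n(f)$, integrated over densities $f$ far from the truth, is exponentially small. Markov's inequality cannot be applied directly, since $R_n(f)$ typically has mean one however bad $f$ is. Existing proofs get around this by constructing robust tests, or by estimating fractional moments of mixtures over convex sets. We instead write down one random variable $T_n$, with mean at most one, such that $R_n(f)/T_n$ has exponentially small mean for every bad $f$ in the sieve. By independence, checking this takes a one-line calculation with a single observation. That calculation is a relative of inequalities used in robust testing, especially by \citet{bb}; see Section~\ref{SS:lemma}. Our contribution is to pass from it straight to the posterior.

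Section~\ref{S:prelim} fixes notation and bounds the denominator of the posterior. Section~\ref{S:posterior} states and proves the theorem. Neither section relies on any cited result. Sections~\ref{S:miss}--\ref{S:markov}, which are not needed for the main theorem, carry the proof to the three other settings of \citet{mh}, and Section~\ref{S:discuss} compares it with earlier proofs.

\section{Bayesian nonparametrics}
\label{S:prelim}

\subsection{Notation and definitions}

Let $\FF$ be the set of probability densities with respect to a $\sigma$-finite measure $\mu$ on a Polish space $\YY$. Give it the Hellinger distance $H(f,g)=\{\int(f^{1/2}-g^{1/2})^2\,d\mu\}^{1/2}$ and the associated Borel sets. As usual, $f(y)$ is taken to be jointly measurable in $(f,y)$. The data $Y_1,Y_2,\ldots$ are iid with density $\ftrue$, and $\prob$ and $\E$ refer to their law. For a prior $\Pi$ on $\FF$, the posterior is
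\begin{equation}
\label{eq:post}
\Pi_n(A)=\frac{1}{I_n}\int_A R_n\,d\Pi,\quad\text{where}\quad R_n(f)=\prod_{i=1}^n\frac{f(Y_i)}{\ftrue(Y_i)},\quad I_n=\int R_n\,d\Pi.
\end{equation}
Note that $\E R_n(f)\le1$. Throughout, $(\eps_n)$ is a positive sequence with
\[ \eps_n\to0\quad\text{and}\quad t_n:=n\eps_n^2\to\infty. \]
We write $N(\eps,A,d)$ for the least number of closed $d$-balls of radius $\eps$ that cover $A$, and $\lesssim$ for an inequality up to a factor not depending on $n$.

\subsection{Prior support conditions}

Put $K(g,f)=\int g\log(g/f)\,d\mu$ and $V(g,f)=\int g\{\log(g/f)\}^2\,d\mu$. The following is the prior mass condition of \citet{ggv}, in the terminology of \citet{mh}.

\begin{defn}
\label{def:thick}
The prior is \emph{$\eps_n$-thick at $\ftrue$}, with constant $C>0$, if $\Pi(\KK_n)\ge e^{-Ct_n}$, where $\KK_n=\{f:K(\ftrue,f)\le\eps_n^2,\ V(\ftrue,f)\le\eps_n^2\}$.
\end{defn}

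Thickness is used only for the standard lower bound on $I_n$. We include the proof, which follows \citet{sw}.

\begin{lem}
\label{lem:thick}
If $\Pi$ is $\eps_n$-thick at $\ftrue$, then $\prob(I_n\le e^{-ct_n})\to0$ for every $c>C+1$.
\end{lem}

\begin{proof}
Fix $0<\delta<c-C-1$. For $f\in\KK_n$, the mean and variance of $-\log R_n(f)$ are at most $t_n$, so Chebyshev's inequality gives $\prob\{R_n(f)<e^{-(1+\delta)t_n}\}\le1/(\delta^2t_n)$. By Fubini's theorem and Markov's inequality, with probability at least $1-2/(\delta^2t_n)$ we have $R_n\ge e^{-(1+\delta)t_n}$ on at least half of $\KK_n$, as measured by $\Pi$. In that case $I_n\ge\frac12e^{-(C+1+\delta)t_n}$, which exceeds $e^{-ct_n}$ for large $n$.
\end{proof}

\section{Convergence rates for the posterior}
\label{S:posterior}

\subsection{Review of existing results}

Thickness is paired with one of two global conditions. The first goes back to \citet{ggv}, and the second, for $\beta=2$, to \citet{wlp}.

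\begin{condS}
There are measurable sets $\FF_n\subseteq\FF$ and constants $r>C+1$ and $D>0$ such that, for large $n$,
\[ \Pi(\FF_n^c)\lesssim e^{-rt_n}\quad\text{and}\quad N(\eps_n,\FF_n,H)\le e^{Dt_n}. \]
\end{condS}

\begin{condP}
The set $\{f:H(\ftrue,f)>\eps_n\}$ is covered by Hellinger balls $A_{n1},A_{n2},\ldots$ of radius less than $\eps_n$ such that $e^{-c_0t_n}\sum_j\Pi(A_{nj})^{1/\beta}\to0$, for some $c_0>0$ and $\beta>1$.
\end{condP}

The second condition reduces to the first. This is Proposition~2 of \citet{mh}, who point to \citet{gvb} and \citet{cr} for earlier forms. It is enough to discard the balls of small prior mass.

\begin{prop}
\label{prop:PS}
If Condition~P holds, then so does Condition~S.
\end{prop}

\begin{proof}
Put $\alpha=1/\beta$ and $\pi_j=\Pi(A_{nj})$, so that $\sum_j\pi_j^\alpha\le e^{c_0t_n}$ for large $n$. Take any $r>C+1$ and set $\tau=e^{-(c_0+r)t_n/(1-\alpha)}$. Let $\FF_n$ be the union of $\{f:H(\ftrue,f)\le\eps_n\}$ and those $A_{nj}$ with $\pi_j>\tau$. It consists of at most $1+\tau^{-\alpha}e^{c_0t_n}=e^{O(t_n)}$ balls, and
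\[ \Pi(\FF_n^c)\le\sum_{j:\,\pi_j\le\tau}\pi_j\le\tau^{1-\alpha}e^{c_0t_n}=e^{-rt_n}. \qedhere \]
\end{proof}

Here is Theorem~1 of \citet{mh}.

\begin{thm}
\label{thm:rates}
Let $\Pi$ be $\eps_n$-thick at $\ftrue$ and satisfy Condition~S or Condition~P. Then there is a constant $M$ such that $\Pi_n(\{f:H(\ftrue,f)>M\eps_n\})\to0$ in probability.
\end{thm}

\subsection{A preliminary result}
\label{SS:lemma}

For a density $g$, define on $\{\ftrue>0\}$ the weight
\[ w_g=\tfrac12\bigl\{1+(g/\ftrue)^{1/2}\bigr\}. \]
It has mean at most one. Nevertheless, dividing by it lowers the mean of $f/\ftrue$ below one whenever $f$ is much closer to $g$ than $\ftrue$ is.

\begin{lem}
\label{lem:key}
For all densities $f$ and $g$,
\[ \E\,w_g(Y_1)=1-\tfrac14H(\ftrue,g)^2,\qquad
\E\,\frac{f(Y_1)}{\ftrue(Y_1)\,w_g(Y_1)}\le1-\tfrac14H(\ftrue,g)^2+H(f,g)^2. \]
\end{lem}

\begin{proof}
Let $a,b,s$ be the square roots of $\ftrue,g,f$, and let $m=(a+b)/2$, so that $w_g=m/a$. The two expectations are $\int am\,d\mu$ and $\int as^2/m\,d\mu$, with $0/0=0$. The first claim holds because
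\[ \int am\,d\mu=\int bm\,d\mu=\frac12+\frac12\int ab\,d\mu=1-\tfrac14H(\ftrue,g)^2. \]
Where $m>0$, we have $a=2m-b$, and $s^2/m\ge2s-m$ since $(s-m)^2\ge0$. Hence
\begin{equation}
\label{eq:point}
\frac{as^2}{m}=2s^2-\frac{bs^2}{m}\le2s^2-2sb+bm.
\end{equation}
The inequality between the two ends is trivial where $m=0$. Integrate it and use $\int(2s^2-2sb)\,d\mu=H(f,g)^2$.
\end{proof}

Expanding a square about an intermediate density is a device from the robust tests of \citet{baraud} and \citet{birge}, and a normalized form of $m$ is used by \citet{mbs}. The closest earlier inequality known to us is in Proposition~3 of \citet{bb}. It concerns $\psi(x)=(x-1)/(x+1)$, and since $1/w_g=1-\psi\{(g/\ftrue)^{1/2}\}$, it is a bound of the same kind as the second one in Lemma~\ref{lem:key}.

\subsection{Proof of Theorem~\ref{thm:rates}}
\label{SS:proof}

By Proposition~\ref{prop:PS}, we may assume Condition~S. Put $M=1+2(1+D+r)^{1/2}$ and $B_n=\{f:H(\ftrue,f)>M\eps_n\}$. For large $n$, cover $\FF_n$ by $J\le e^{Dt_n}$ balls of radius $\eps_n$, with centers $g_1,\ldots,g_J$, and define
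\[ T_n=\frac1J\sum_{j=1}^J\prod_{i=1}^n w_{g_j}(Y_i). \]
Then $T_n>0$, and $\E T_n\le1$ by Lemma~\ref{lem:key} and independence.

If $f\in B_n\cap\FF_n$, then some $g_j$ has $H(f,g_j)\le\eps_n$, and hence $H(\ftrue,g_j)\ge(M-1)\eps_n$. Keep only the $j$th term of $T_n$. Independence, Lemma~\ref{lem:key}, and $1+x\le e^x$ give
\begin{equation}
\label{eq:ratio}
\E\,\frac{R_n(f)}{T_n}\le J\exp\bigl\{nH(f,g_j)^2-\tfrac n4H(\ftrue,g_j)^2\bigr\}\le e^{\{D+1-(M-1)^2/4\}t_n}=e^{-rt_n}.
\end{equation}
Now write
\begin{equation}
\label{eq:split}
\int_{B_n}R_n\,d\Pi\le\int_{\FF_n^c}R_n\,d\Pi+T_n\int_{B_n\cap\FF_n}\frac{R_n}{T_n}\,d\Pi.
\end{equation}
By Fubini's theorem, both integrals on the right have mean $\lesssim e^{-rt_n}$, the first by Condition~S and the second by \eqref{eq:ratio}. Markov's inequality, applied to each of them and to $T_n$, shows that the right side is $O_P(e^{-rt_n})$. Taking $c\in(C+1,r)$ in Lemma~\ref{lem:thick}, we get $\Pi_n(B_n)=O_P(e^{-(r-c)t_n})=o_P(1)$. \qed

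\section{Extension to mis-specified iid models}
\label{S:miss}

\subsection{Setup and notation}

Now let $\FF$ be a convex set of densities that need not contain $\ftrue$. Suppose $\fbest\in\FF$ minimizes $K(\ftrue,\cdot)$ over $\FF$, with a finite minimum. Formula \eqref{eq:post} holds with $R_n(f)=\prod_{i=1}^n(f/\fbest)(Y_i)$. Thickness at $\fbest$ means $\Pi(\KK_n)\ge e^{-Ct_n}$, where $\KK_n$ is now the set of $f$ for which the first and second moments of $\log(\fbest/f)(Y_1)$ are at most $\eps_n^2$. Following \citet{kv}, we use the weighted distance $H^\star$ given by
\[ H^\star(f,g)^2=\int(f^{1/2}-g^{1/2})^2\,\frac{\ftrue}{\fbest}\,d\mu. \]

\subsection{Convergence rate result}

The next statement is Theorem~2 of \citet{mh}. The main change in the proof is that the weights are normalized.

\begin{thm}
\label{thm:miss}
Let $\Pi$ be $\eps_n$-thick at $\fbest$, and let Condition~S hold with $H^\star$ in place of $H$. Then $\Pi_n(\{f:H^\star(\fbest,f)>M\eps_n\})\to0$ in probability for some constant $M$.
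\end{thm}

\begin{proof}
Let $f\in\FF$ and $X=(f/\fbest)(Y_1)$. We first recall why $\E X\le1$ \citep[Lemma~2.3]{kv}. For $0<\lambda\le1/2$, the variable $\lambda^{-1}\log\{1+\lambda(X-1)\}$ has mean at most zero, because $\fbest+\lambda(f-\fbest)\in\FF$. It is at least $-2$ and tends to $X-1$ as $\lambda\downarrow0$, so Fatou's lemma gives the claim. In particular, $\E R_n(f)\le1$.

Let $a,b,s$ be the square roots of $\ftrue$, $g\ftrue/\fbest$, $f\ftrue/\fbest$, where $g$ is a center of the covering, and put $m=(a+b)/2$ and $w_g=m/a$. Adding $am$ to both ends of \eqref{eq:point} gives
\[ am+as^2/m\le a^2+s^2+(s-b)^2-\tfrac12(a-b)^2. \]
The terms on the left integrate to $x=\E\,w_g(Y_1)$ and $y=\E\{X/w_g(Y_1)\}$, and $\int s^2\,d\mu=\E X\le1$. So $\bar w_g=w_g/x$ has mean one and satisfies
\[ \E\{X/\bar w_g(Y_1)\}=xy\le e^{x+y-2}\le\exp\bigl\{H^\star(f,g)^2-\tfrac12H^\star(\fbest,g)^2\bigr\}. \]
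Define $T_n$ with the weights $\bar w_{g_j}$. Then $\E T_n=1$, and \eqref{eq:ratio} holds with $H^\star$ and $\fbest$ in place of $H$ and $\ftrue$. The proof of Lemma~\ref{lem:thick} is unchanged, and we conclude from \eqref{eq:split} as before.
\end{proof}

\section{Extension to independent non-iid models}
\label{S:independent}

\subsection{Setup and notation}

Let the $Y_i$ be independent with densities $f_{\theta i}$, where $\theta\in\Theta$ has prior $\Pi$ and true value $\theta^\star$. Put $R_n(\theta)=\prod_{i=1}^n(f_{\theta i}/f_{\theta^\star i})(Y_i)$ and
\[ H_n(\theta,\theta')^2=\frac1n\sum_{i=1}^nH(f_{\theta i},f_{\theta' i})^2. \]
Thickness at $\theta^\star$ refers to the set $\KK_n$ on which $\sum_{i=1}^nK(f_{\theta^\star i},f_{\theta i})$ and $\sum_{i=1}^nV(f_{\theta^\star i},f_{\theta i})$ are both at most $t_n$.

\subsection{Convergence rate result}

Theorem~3 of \citet{mh} measures entropy in the larger distance $\max_{i\le n}H(f_{\theta i},f_{\theta' i})$, because its proof must control mixtures that vary with $i$. No such mixtures occur here, so $H_n$ suffices, as it does in the testing approach of \citet{gva}. The following therefore contains Martin and Hong's theorem.

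\begin{thm}
\label{thm:indep}
Let $\Pi$ be $\eps_n$-thick at $\theta^\star$, and let Condition~S hold for sets $\Theta_n\subseteq\Theta$ and the distance $H_n$. Then $\Pi_n(\{\theta:H_n(\theta^\star,\theta)>M\eps_n\})\to0$ in probability for some constant $M$.
\end{thm}

\begin{proof}
Let $\theta_1,\ldots,\theta_J$ be the centers of the covering. Put $w_{ji}=\frac12\{1+(f_{\theta_ji}/f_{\theta^\star i})^{1/2}\}$ and $T_n=J^{-1}\sum_j\prod_iw_{ji}(Y_i)$. Lemma~\ref{lem:key}, applied for each $i$, gives $\E T_n\le1$ and, for every $j$,
\[ \E\{R_n(\theta)/T_n\}\le J\exp\bigl\{nH_n(\theta,\theta_j)^2-\tfrac n4H_n(\theta^\star,\theta_j)^2\bigr\}. \]
This is the first inequality of \eqref{eq:ratio}. The rest of Section~\ref{SS:proof} and the proof of Lemma~\ref{lem:thick} apply as written.
\end{proof}

\section{Extension to Markov process models}
\label{S:markov}

\subsection{Setup and notation}

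Let $Y_0,Y_1,\ldots$ be a stationary Markov chain with transition density $f_\theta(\cdot\mid y)$ and invariant density $u_\theta$, the true parameter being $\theta^\star$. Here
\[ R_n(\theta)=\frac{u_\theta(Y_0)}{u_{\theta^\star}(Y_0)}\prod_{i=1}^n\frac{f_\theta(Y_i\mid Y_{i-1})}{f_{\theta^\star}(Y_i\mid Y_{i-1})}. \]
Write $-\log R_n(\theta)=Z_0+Z_1+\cdots+Z_n$, with one term for each factor. Thickness refers to the set $\KK_n$ on which $\E Z_0$ and $\E Z_0^2$ are at most $1$, and $\E Z_1$ and $\E Z_1^2$ are at most $\eps_n^2$. Let $H_y(\theta,\theta')$ be the Hellinger distance between $f_\theta(\cdot\mid y)$ and $f_{\theta'}(\cdot\mid y)$. For a probability measure $Q$ on $\YY$, put $H_Q=\int H_y\,Q(dy)$ and $H_\infty=\sup_yH_y$.

\subsection{Convergence rate result}

Theorem~4 of \citet{mh} asserts convergence in $H_Q$ and places no restriction on $Q$, but some restriction is needed. Take $\YY=[0,1]$ and the uniform prior on two parameters $\theta^\star,\theta'$. Let all invariant and transition densities be uniform, except that $f_{\theta'}(y\mid0)=2y$. Thickness and Condition~S hold, and the posterior equals the prior almost surely. Yet $H_Q(\theta^\star,\theta')>0$ when $Q$ is the point mass at $0$.

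We therefore assume that the true transition kernel $P$ satisfies
\begin{equation}
\label{eq:minor}
P(y,\cdot)\ge\kappa Q(\cdot)\quad\text{for all $y$, with a fixed $\kappa\in(0,1)$.}
\end{equation}
Minorization conditions, and the grouping of consecutive transitions used below, are customary in this setting. See \citet[Sec.~4]{gva} and \citet{xingb} for related theorems.

\begin{thm}
\label{thm:markov}
Assume \eqref{eq:minor}. Let $\Pi$ be $\eps_n$-thick at $\theta^\star$, and let Condition~S hold for sets $\Theta_n\subseteq\Theta$ and the distance $H_\infty$. Then $\Pi_n(\{\theta:H_Q(\theta^\star,\theta)>M\eps_n\})\to0$ in probability for some constant $M$.
\end{thm}

\begin{proof}
We begin with the denominator. Write $P=\kappa Q+(1-\kappa)P'$ with $P'$ a Markov kernel, and let $\nu$ be the law of $Y_0$. For $\varphi\in L^2(\nu)$ with mean zero,
\[ \var_\nu(P\varphi)\le(1-\kappa)^2\int P'(\varphi^2)\,d\nu\le(1-\kappa)\int P(\varphi^2)\,d\nu=(1-\kappa)\var_\nu(\varphi). \]
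Let $\theta\in\KK_n$ and $z(y)=\E(Z_1\mid Y_0=y)$. For $i,k\ge1$, it follows that
\[ |\cov(Z_i,Z_{i+k})|=|\cov\{Z_i,P^{k-1}z(Y_i)\}|\le(1-\kappa)^{(k-1)/2}\eps_n^2. \]
Thus $-\log R_n(\theta)$ has mean at most $t_n+1$ and variance $O(t_n)$, uniformly on $\KK_n$. The Chebyshev bound in the proof of Lemma~\ref{lem:thick} is still $O(1/t_n)$, so that lemma holds.

For the numerator, let $B_n=\{\theta:H_Q(\theta^\star,\theta)>M\eps_n\}$ with $M>1$. We may assume $B_n\cap\Theta_n$ is non-empty, since otherwise the last term of \eqref{eq:split} is absent. Keep only the covering balls that meet it. Their centers $\theta_j$ satisfy $H_Q(\theta^\star,\theta_j)\ge(M-1)\eps_n$, because $H_Q\le H_\infty$. Put
\[ W_{ji}=\frac12+\frac12\Bigl\{\frac{f_{\theta_j}(Y_i\mid Y_{i-1})}{f_{\theta^\star}(Y_i\mid Y_{i-1})}\Bigr\}^{1/2},\qquad T_n=\sum_j\prod_{i=1}^nW_{ji}. \]
For $\theta\in B_n\cap\Theta_n$, choose $j$ with $H_\infty(\theta,\theta_j)\le\eps_n$. Lemma~\ref{lem:key} and successive conditioning give $\E\{R_n(\theta)/T_n\}\le(1+\eps_n^2)^n\le e^{t_n}$. Next, by Lemma~\ref{lem:key}, $W_{ji}\ge1/2$, and \eqref{eq:minor},
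\begin{align*}
\E(W_{ji}W_{j,i+1}\mid Y_0,\ldots,Y_{i-1})
&=\E\bigl[W_{ji}\{1-\tfrac14H_{Y_i}(\theta^\star,\theta_j)^2\}\mid Y_{i-1}\bigr]\\
&\le1-\frac\kappa8\int H_y(\theta^\star,\theta_j)^2\,Q(dy)\le1-\frac\kappa8(M-1)^2\eps_n^2.
\end{align*}
For $n\ge2$ the factors form at least $n/3$ disjoint consecutive pairs, and a leftover factor has conditional mean at most one. Hence $\E T_n\le e^{\{D-\kappa(M-1)^2/24\}t_n}\le e^{-(r+1)t_n}$ for large $M$. The right side of \eqref{eq:split} is again $O_P(e^{-rt_n})$, and Lemma~\ref{lem:thick} completes the proof.
\end{proof}

\section{Discussion}
\label{S:discuss}

The earlier proofs of Theorem~\ref{thm:rates} and its variants that we know of follow one of two routes. Both need a denominator bound and a covering, as ours does. The difference lies in the treatment of the numerator.

\begin{itemize}
\item The testing route \citep{ggv,jiang,castillo} needs a test of $\ftrue$ against a whole Hellinger ball. This can be obtained from the minimax theorem and a bound on affinities between convex hulls of product measures \citep{lecam}. It can also be built explicitly, from densities on a Hellinger geodesic (\citealp{birge}; \citealp[Sec.~7.1]{gn}), or from a bounded statistic with a mean estimate, a variance estimate, and Bernstein's inequality \citep{suresh}. The tests are then combined and both kinds of error are carried through the posterior. In Section~\ref{SS:proof}, all of this is replaced by \eqref{eq:point} and \eqref{eq:ratio}.

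\item The route of \citet{walker}, followed by \citet{wlp}, \citet{xinga}, and \citet{mh}, avoids tests. In Martin and Hong's version, one shows that Hellinger balls are closed under mixing and introduces the posterior restricted to each ball at each time. One then factors the integrated likelihood into predictive densities, bounds its square root by repeated conditioning, and sums these roots over the balls. Our proof has none of these steps. The density $f$ stays fixed in \eqref{eq:ratio}, so the expectation factors by independence, and the prior enters the numerator only through Fubini's theorem.
\end{itemize}

Very short proofs are also known when the likelihood is raised to a power less than one \citep{zhang,bpy}. They concern a different posterior and do not give Theorem~\ref{thm:rates}.

Finally, $T_n$ is an average of e-variables in the sense of \citet{vw}, and $1/T_n$ does the job that the acceptance indicator of a test does in the argument of \citet{schwartz}. The saving comes from never converting $T_n$ into a decision. It is enough that $T_n$ is bounded in probability, and so the product form of its terms remains available for the calculation.

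\end{document}
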